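\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{pro}{Proposition}
\newcommand{\al}{\alpha}\newcommand{\om}{\omega}\newcommand{\lam}{\lambda}
\newcommand{\sig}{\sigma}\newcommand{\del}{\delta}\newcommand{\ep}{\epsilon}
\newcommand{\cA}{\mathcal{A}}\newcommand{\E}{\mathrm{E}}
\newcommand{\cum}{\mathrm{cum}}\newcommand{\KL}{\mathrm{KL}}
\newcommand{\GCV}{\mathrm{GCV}}\newcommand{\df}{\mathrm{df}}

\begin{document}
\title{\bf Consistency and Optimality of Spline Autoregression for Quantile-Crossing Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spline autoregression (SAR) estimates the quantile-crossing spectrum through an autoregressive (AR) model whose parameters are penalized splines in the quantile level. The estimator is known to converge to an AR approximation of fixed order, provided that the parameters of this approximation are themselves splines. We remove the proviso and let the order grow. If the strong mixing numbers are summable and the spectrum is positive, the SAR estimator is uniformly consistent for the spectrum itself, even when the order is chosen by AIC and the coefficient penalty by GCV. Under a cumulant condition, it attains the minimax rate uniformly in frequency and quantile level. For fixed order and a suitable number of levels, we also prove that the GCV-tuned SAR estimator has a smaller Kullback-Leibler divergence than the unsmoothed AR estimator with probability tending to one.

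\bigskip\noindent
{\it Keywords}: autoregression, copula spectrum, generalized cross-validation, minimax rate, smoothing spline, uniform convergence.
\end{abstract}

\section{Introduction}

Consider observations $y_1,\dots,y_n$ of a strictly stationary process with a continuous marginal distribution function $F$, and put $v_t:=F(y_t)$. Write $R(\tau,\al)$ for the lag-$\tau$ autocovariance of $u_t(\al):=\al-I(v_t\le\al)$. When these autocovariances are absolutely summable, they define the quantile-crossing spectrum
\[
S(\om,\al):=\sum_{\tau=-\infty}^\infty R(\tau,\al)e^{-i\om\tau}.
\]
We wish to estimate $S$ on $[-\pi,\pi]\times\cA$, where $\cA:=[\underline\al,\overline\al]\subset(0,1)$. The supremum norm on this domain is denoted by $\|\cdot\|_\infty$.

Most of the existing theory concerns smoothed periodograms. Hagemann (2013) and Dette et al.\ (2015) worked at fixed levels. Kley et al.\ (2016) proved weak convergence as a process in the levels, at a fixed frequency and under geometrically decaying cumulants. Goto et al.\ (2022) treated the integrated spectrum. None of these estimators smooths across levels.

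Li (2024) proposed to do so by spline autoregression (SAR); see also Li (2025). Theorem 1 of Li (2024) states that, for a fixed order $p$ and a fixed set of levels, the SAR estimator $\hat S$ converges uniformly in probability to the AR$(p)$ approximation $S_p$ of $S$. It assumes that the parameters of $S_p$ lie exactly in the spline space. It also assumes convergence of the sample autocovariances, which Theorems 2 and 3 of that paper derive from summable mixing numbers and differentiable distribution functions. The result gives no rate, and its limit is in general different from $S$. The advantage of smoothing is shown there by simulation.

We strengthen this theorem in four ways.
\begin{enumerate}
\item For fixed $p$ and a refining grid of levels, $\hat S\to S_p$ uniformly and almost surely under ergodicity alone. The spline assumption is not needed (Theorem~\ref{t1}).
\item Under the mixing condition of Li (2024), $\hat S$ is uniformly consistent for a positive $S$. No differentiability is needed, and AIC and GCV are allowed (Theorem~\ref{t2}).
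\item Under a cumulant condition, one error bound holds simultaneously for all orders up to $n/(\log n)^C$ and all small penalties. It yields the minimax rate (Theorems~\ref{t3} and \ref{t4}).
\item Smoothing across levels strictly reduces the estimation error (Theorem~\ref{t5}).
\end{enumerate}

AR spectral estimates of growing order were studied by Berk (1974), An et al.\ (1982), and Wang and Politis (2021). Those works fit a single observed series. Here the series depend on estimated quantiles, and a growing number of fits are coupled by the penalty. Local and uniform bounds for scalar smoothing splines are due to Nychka (1995) and Eggermont and LaRiccia (2006), among others. Our main tool, Proposition~\ref{p1}, gives such bounds for splines weighted by $p\times p$ Toeplitz matrices, in norms that control the spectrum and with at most logarithmic dependence on $p$. The rate in Theorem~\ref{t3} is familiar from lag-window estimation of the ordinary spectrum (Bentkus and Rudzkis 1982; Wu and Zaffaroni 2018). To our knowledge, the four results above are new for the SAR estimator.

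Section 2 describes the estimator. Sections 3 and 4 deal with consistency and rates, and section 5 with the comparison to the AR estimator. Section 6 lists some limitations. Supporting propositions are proved in two appendices.

\section{Spline Autoregression Estimator}

Let $\hat q(\al)$ be the $\lceil n\al\rceil$th order statistic, and let $\hat u_t(\al):=\al-I(y_t\le\hat q(\al))$. For $1\le p\le n/2$ and $N:=n-p$, define
\[
\hat\Sigma(\al):=\bigg[\frac1N\sum_{t=p+1}^n\hat u_{t-j}(\al)\hat u_{t-k}(\al)\bigg]_{j,k=0}^p
=\begin{bmatrix}\hat\Sigma_{00}&\hat\gamma^T\\ \hat\gamma&\hat\Gamma\end{bmatrix}.
\]
Least squares at level $\al$ gives the coefficients $\tilde a:=\hat\Gamma^{-1}\hat\gamma$ and the mean squared residual $\tilde\sig^2$. The matrix $\hat\Gamma$ is invertible on all events used below.

Take levels $\underline\al=\al_1<\dots<\al_L=\overline\al$, with $L\ge3$ and $1/\rho\le L(\al_{\ell+1}-\al_\ell)\le\rho$ for a fixed $\rho$. A subscript $\ell$ or $k$ on a function of $\al$ means evaluation at that level. Put $\langle f,g\rangle:=L^{-1}\sum_\ell f_\ell^T\hat\Gamma_\ell g_\ell$. Apart from an additive constant and a factor $L$, the SAR criterion of Li (2024) is
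\begin{equation}
\langle\tilde a-f,\tilde a-f\rangle+\frac\lam L\int_\cA|\ddot f(\al)|_2^2\,d\al .\label{crit}
\end{equation}
Let $\hat a$ minimize it over $\mathbb R^p$-valued natural cubic splines with knots $\al_\ell$. For $\lam>0$, this is also the minimizer over all functions with a square-integrable second derivative. Likewise, let $\hat\sig^2$ minimize $\sum_\ell(\tilde\sig_\ell^2-f_\ell)^2+\lam_\sig\int\ddot f^2$. The SAR estimator is
\[
\hat S(\om,\al):=\hat\sig^2(\al)\Big/\Big|1-\sum_{j=1}^p\hat a_j(\al)e^{-ij\om}\Big|^2 .
\]
The AR estimator $\tilde S$ is the case $\lam=\lam_\sig=0$. The amount of smoothing is measured by
\[
h(\lam):=\max\{(\lam/L)^{1/4},1/L\},\qquad h:=\max\{h(\lam),h(\lam_\sig)\}.
\]

Identify a spline with its values at the knots, and write $\int|\ddot f|_2^2=f^TKf$. With $\hat W:=\mathrm{diag}(\hat\Gamma_1,\dots,\hat\Gamma_L)$, the normal equations are $(\hat W+\lam K)\hat a=\hat W\tilde a$. The two selection criteria of Li (2024) are
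\[
\mathrm{AIC}(p):=\frac1L\sum_\ell\log\tilde\sig_\ell^2+\frac{2p}n,\qquad
\GCV(\lam):=\frac{L^{-1}\sum_\ell\tilde\sig_\ell^2+D(\lam)}{\{1-\df(\lam)/(LN)\}^2},
\]
where $D(\lam):=\langle\tilde a-\hat a,\tilde a-\hat a\rangle$ and $\df(\lam):=\mathrm{tr}\{(\hat W+\lam K)^{-1}\hat W\}\in[0,Lp]$.

Let $\gamma$, $\Gamma$, and $W$ be formed in the same way from $\Sigma(\al):=[R(j-k,\al)]_{j,k=0}^p$. Define
\[
a:=\Gamma^{-1}\gamma,\quad \phi:=(1,-a^T)^T,\quad \sig^2:=\phi^T\Sigma\phi,\quad
\Phi(\om,\al):=\sum_{j=0}^p\phi_j(\al)e^{-ij\om},\quad S_p:=\frac{\sig^2}{|\Phi|^2}.
\]
Put $E:=\hat\Sigma-\Sigma$, $\Delta:=\hat\Gamma-\Gamma$, and $\xi:=\hat\gamma-\hat\Gamma a$. Then $\xi=\Pi E\phi$, where $\Pi$ deletes coordinate 0. Let $G_{\ell k}$ be the $p\times p$ blocks of $G:=(W+\lam K)^{-1}$. With $d:=\hat a-a$, the normal equations read $(W+\lam K)\hat a=Wa+\xi-\Delta d$. Hence
\begin{equation}
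d_\ell=s_\ell+\sum_kG_{\ell k}\xi_k-\sum_kG_{\ell k}\Delta_kd_k,\qquad
s_\ell:=\sum_kG_{\ell k}\Gamma_ka_k-a_\ell.\label{d}
\end{equation}
Completing the square gives
\begin{equation}
e_\ell:=\tilde\sig_\ell^2-\sig_\ell^2=\phi_\ell^TE_\ell\phi_\ell-\xi_\ell^T\hat\Gamma_\ell^{-1}\xi_\ell.\label{e}
\end{equation}

Besides $|x|_1$ and $|x|_2$, we use the norm $|x|_*:=\sup_\om|\sum_jx_je^{-ij\om}|$. On $\mathbb R^p$ these satisfy $|x|_2\le|x|_*\le|x|_1\le\sqrt p\,|x|_2$. The induced matrix norms are $\|\cdot\|_1$, $\|\cdot\|_2$, and $\|\cdot\|_*$. For a symmetric matrix, $\|\cdot\|_2$ is the smallest of the three.

Positive constants $C$ and $c$ may change from line to line. They depend only on $\cA$, $\rho$, and the constants in the assumptions, and on $p$ only where $p$ is declared fixed.

\section{Consistency of the SAR Estimator}

Let $\cA':=[\underline\al/2,(1+\overline\al)/2]$. We use the following assumptions in various combinations.
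\begin{enumerate}
\item[(B1)] $S\ge1/M$ on $[-\pi,\pi]\times\cA$, and $\sup_{\al\in\cA'}\sum_{|\tau|\ge m}|R(\tau,\al)|\le r_m$, where $r_0\le M$ and $r_m\to0$.
\item[(B2)] There is $\mu\ge1$ such that, for all intervals $J\subset[0,1]$ and all $k\ge2$,
\[
\sum_{t_2,\dots,t_k}\big|\cum\{I(v_0\in J),I(v_{t_2}\in J),\dots,I(v_{t_k}\in J)\}\big|\le(k!)^\mu|J|^{1/\mu}.
\]
\item[(B3)] The map $\al\mapsto R(\cdot,\al)$ from $\cA'$ to $\ell^1(\mathbb Z)$ has two continuous derivatives, bounded by $M$.
\end{enumerate}
Fix any $\nu\ge1$, on which the constants may also depend, and define
\[
\varpi(x):=\sup_{\substack{\al,\beta\in\cA'\\|\al-\beta|\le x}}\sum_\tau|R(\tau,\al)-R(\tau,\beta)|,\qquad
B_p:=\sup_{\al\in\cA}\sum_\tau\min(|\tau|/p,1)^\nu|R(\tau,\al)|.
\]
The function $\varpi$ is subadditive. Each $R(\tau,\cdot)$ is Lipschitz with constant 2, so (B1) gives $\varpi(x)\le4mx+2r_m$ for every $m$. Thus (B1) implies $\varpi(0+)=0$, and it also implies $B_p\to0$.

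\begin{pro}\label{p1}
Assume (B1). In (a), (b), and (d), let $0\le\lam\le L$ and $b:=Lh(\lam)$.
\begin{enumerate}
\item[(a)] If $W'$ is block diagonal and symmetric with eigenvalues in $[1/(2M),2M]$, then block $(\ell,k)$ of $(W'+\lam K)^{-1}$ has spectral norm at most $\kappa_{\ell k}:=Cb^{-1}e^{-c|\ell-k|/b}$.
\item[(b)] $\sum_k\|G_{\ell k}\|_1(1+|\ell-k|/b)^2\le C$ and $\sum_k\|G_{\ell k}\|_*\le C\log(2p)$.
\item[(c)] $|\phi|_1\le C$, $\sig^2\ge1/M$, $|\Phi|\ge c$, and $\|S_p-S\|_\infty\le CB_p$.
\item[(d)] $|s_\ell|_1\le C\varpi(h(\lam))$.
\item[(e)] For any $\lam\ge0$ and $\lam_\sig\le L$, if $\eta:=\max_\ell|d_\ell|_*+\max_\ell|e_\ell|+\varpi(h(\lam_\sig))\le c$, then
\[
\sup_\cA|\hat a-a|_*+\sup_\cA|\hat\sig^2-\sig^2|+\|\hat S-S_p\|_\infty\le C\eta.
\]
\end{enumerate}
Under (B3), $\varpi(x)$ can be replaced by $x^2$. For fixed $p$, if (B1) is replaced by positive-definiteness of $\Sigma$ on $\cA$, all assertions except the bound on $S_p-S$ hold with a suitable $M$ and with $x$ in place of $\varpi(x)$.
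\end{pro}

\noindent{\it Proof}. See Appendix I. \qed

\bigskip
Put $\ep_{n,p}:=\sup_\cA\|E\|_1$. If $\ep_{n,p}\le c$ and $\lam\le L$, then (b) bounds the last sum in (\ref{d}) by $\frac12\max_k|d_k|_1$. So (\ref{d}) and (\ref{e}) give
\begin{equation}
\max_\ell|d_\ell|_1\le C\{\ep_{n,p}+\varpi(h(\lam))\},\qquad\max_\ell|e_\ell|\le C\ep_{n,p}.\label{l1}
\end{equation}
Let $m_\tau$ denote the strong mixing numbers of $\{y_t\}$, with $m_0:=1$.

\begin{pro}\label{p2}
If $\{y_t\}$ is ergodic, then $\ep_{n,p}\to0$ almost surely for each $p$. If $\sum m_\tau<\infty$, then $\max_{p\le p_n}\ep_{n,p}=O_P(p_nn^{-1/2}\log^2n)$ for $1\le p_n\le\sqrt n$.
\end{pro}

\noindent{\it Proof}. See Appendix II. \qed

\begin{thm}\label{t1}
Let $\{y_t\}$ be ergodic, let $p$ be fixed, and let $\Sigma(\al)$ be positive-definite on $\cA$. Then $\|\hat S-S_p\|_\infty\le C(\ep_{n,p}+h)$ whenever $\ep_{n,p}+h\le c$. In particular, $\|\hat S-S_p\|_\infty\to0$ almost surely if $n\to\infty$, $L\to\infty$, and $(\lam+\lam_\sig)/L\to0$.
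\end{thm}

\noindent{\it Proof}. Combine (\ref{l1}) and part (e) of Proposition~\ref{p1}, both in their fixed-order form, with Proposition~\ref{p2}. \qed

\bigskip
The condition on $\Sigma$ follows from the assumptions of Li (2024), because $\sig^2=0$ would force $\Phi$ to have a zero. Proposition~\ref{p2} also shows that assumption (A0) of that paper holds for every ergodic process. The next theorem replaces $S_p$ by $S$.

\begin{thm}\label{t2}
Assume that $\sum m_\tau<\infty$ and $S>0$ on $[-\pi,\pi]\times\cA$. Let $L\to\infty$, let $\lam_\sig/L\to0$ in probability, and let $p_n\to\infty$ with $p_n=o(\sqrt n/\log^2n)$. Suppose that
\begin{enumerate}
\item[(i)] $p$ minimizes AIC over $\{1,\dots,p_n\}$, or $p\le p_n$ and $p\to\infty$ in probability;
\item[(ii)] $\GCV(\lam)\le\GCV(0)$, as holds for a minimizer of GCV, or $\lam/L\to0$ in probability.
\end{enumerate}
Then $\|\hat S-S\|_\infty\to0$ in probability.
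\end{thm}

\noindent{\it Proof}. Since $|R(\tau,\al)|\le m_{|\tau|}$, the spectrum is continuous and (B1) holds. By Proposition~\ref{p2}, $\max_{p\le p_n}\ep_{n,p}=o_P(1)$. If $\lam/L\to0$, then (\ref{l1}) gives $\max_\ell|d_\ell|_1=o_P(1)$.

Suppose instead that $\GCV(\lam)\le\GCV(0)$. As $D(0)=0$ and $\tilde\sig^2\le1$, this implies
\[
D(\lam)\le(1-p/N)^{-2}-1\le Cp/n.
\]
Choose $h_1\to0$ with $h_1\ge1/L$ and $p_n^2/(nh_1)\to0$. Put $\lam_1:=Lh_1^4$, and let $\hat a^{(1)}$ be the solution for $\lam_1$. Inequality (\ref{l1}) covers all penalties up to $\lam_1$. For $\lam>\lam_1$, the two sets of normal equations give
\[
\hat a^{(1)}-\hat a=(1-\lam_1/\lam)(\hat W+\lam_1K)^{-1}\hat W(\tilde a-\hat a).
\]
Apply Proposition~\ref{p1}(a) to $\hat W$. Since $\sum_k\kappa_{\ell k}^2\le C/(Lh_1)$, the Cauchy-Schwarz inequality yields
\[
|\hat a^{(1)}_\ell-\hat a_\ell|_1^2\le CpD(\lam)/h_1\le Cp_n^2/(nh_1)\to0.
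\]
So $\max_\ell|d_\ell|_1=o_P(1)$ again. In both cases, Proposition~\ref{p1}(e) gives $\|\hat S-S_p\|_\infty=o_P(1)$.

By Proposition~\ref{p1}(c), for each $\ep>0$ only finitely many orders $j$ have $\|S_j-S\|_\infty>\ep$. It remains to show that AIC selects such a $j$ with vanishing probability. There is $j'>j$ with $S_{j'}\ne S_j$. The prediction variance of order $j'$ is nowhere larger than that of order $j$. By uniqueness of the best linear predictor and continuity, it is strictly smaller on an interval of levels. This interval contains a fraction of the grid bounded away from zero. Hence $\mathrm{AIC}(j)-\mathrm{AIC}(j')$ exceeds a positive constant with probability tending to one. \qed

\section{Rate of Convergence}

The $\ell^1$ bound (\ref{l1}) loses a factor $\sqrt p$. To avoid the loss, we work in the norm $|\cdot|_*$ and assume (B2). Put $\del_n:=(n^{-1}\log n)^{1/2}$ and $\Lambda:=(\log n)^{6\mu+6}$. Let $E^\circ(\beta)$ be defined as $E(\beta)$, but with $u_t(\beta)$ in place of $\hat u_t(\beta)$.

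\begin{pro}\label{p3}
(a) Suppose $m_\tau\le M\exp(-\tau^\theta/M)$ for some $\theta>0$. For each $\eta\in(0,1)$ there is $\mu$ such that the sum in (B2) is at most $(k!)^\mu|J|^{1-\eta}$. In particular, (B2) holds. The same bound holds for the process $\max(v_t,v_{t-\tau})$ with $\tau$ fixed.

(b) Assume (B2), and fix $A>0$. For nonrandom $T\subset\{1,\dots,n\}$, $J$, $\om$, $\beta$, $p\le n/\Lambda^2$, and $x,x'\in\mathbb R^{p+1}$, each of the following holds with probability at least $1-n^{-A}$:
\begin{gather}
\Big|\sum_{t\in T}\{I(v_t\in J)-|J|\}e^{it\om}\Big|\le C\{(|T||J|^{1/\mu}\log n)^{1/2}+\Lambda\},\label{lin}\\
|x^TE^\circ(\beta)x'|\le C\del_n|x|_2|x'|_1.\label{quad}
\end{gather}
For the processes in (a), suitably centered, (\ref{lin}) holds with $|J|^{1-\eta}$ in place of $|J|^{1/\mu}$.
\end{pro}

\noindent{\it Proof}. See Appendix II. \qed

\bigskip
Part (a) covers the three simulation models of Li (2024), which are functions of Gaussian vector autoregressions. Assumption (B2) itself imposes no decay rate on $R$.

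\begin{thm}\label{t3}
Assume (B1) and (B2), and fix $A>0$. For $n\ge C$ and $L\le n$, with probability at least $1-n^{-A}$,
\begin{equation}
\|\hat S-S\|_\infty\le C\Big\{\sqrt{\frac{p\log n}n}+B_p+\varpi(\del_n)+\varpi(h)\Big\}\label{main}
\end{equation}
simultaneously for all $1\le p\le n/(\log n)^{12\mu+12}$ and all $\lam,\lam_\sig\ge0$ with $h\le c$. Without the term $B_p$, the bound holds for $\|\hat S-S_p\|_\infty$. Under (B3), $\varpi(\del_n)+\varpi(h)$ can be replaced by $h^2$.
\end{thm}

\noindent{\it Proof}. We use (\ref{lin}) and (\ref{quad}) for polynomially many nonrandom choices, so a union bound applies. Frequencies and penalties $\lam\in[0,L]$ are first restricted to grids of mesh $n^{-8}$. This loses nothing, because $\|\partial G/\partial\lam\|_2=\|GKG\|_2\le CL^3$, and so the linear and quadratic forms below are Lipschitz in $(\om,\lam)$ with constant $Cn^7$.

{\it Step 1: estimated quantiles.} Almost surely, $\hat u_t(\al)=\al-I(v_t\le\hat\beta)$, where $\hat\beta$ is the $\lceil n\al\rceil$th order statistic of $v_1,\dots,v_n$. Divide $[0,1]$ into $\lceil n^\mu\rceil$ equal cells, and let $\beta=\beta(\al)$ be the largest endpoint not exceeding $\hat\beta$. By (\ref{lin}), each cell contains at most $C\Lambda$ observations, and $|\beta-\al|\le C\del_n$. Thus
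\begin{equation}
\hat u_t(\al)=u_t(\beta)+(\al-\beta)-I(\beta<v_t\le\hat\beta),\label{u}
\end{equation}
where the indicator is nonzero at most $C\Lambda$ times. Averages of $N$ consecutive values of $u_t(\beta)$ are $O(\del_n)$. Therefore
\begin{equation}
E(\al)=E^\circ(\beta)+\{\Sigma(\beta)-\Sigma(\al)\}+E',\qquad\max_{j,k}|E'_{jk}|\le C\Lambda/n.\label{split}
\end{equation}
In particular, $\|E'\|_1\le C\sqrt p\,\del_n$. By (\ref{quad}) with coordinate vectors,
\begin{equation}
\sup_\cA\max_{j,k}|E_{jk}|\le C\del_n.\label{entry}
\end{equation}

{\it Step 2: the matrix $\Delta$.} A Toeplitz matrix acts by multiplying by its symbol and then keeping consecutive Fourier coefficients. By the bound on Lebesgue constants, its $*$-norm is at most $C\log(2p)$ times the supremum of the symbol. Since
\[
\hat\Sigma_{j+1,k+1}-\hat\Sigma_{jk}=N^{-1}(\hat u_{p-j}\hat u_{p-k}-\hat u_{n-j}\hat u_{n-k}),
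\]
we have
\[
\Delta=[E_{0,|j-k|}]_{j,k=1}^p+N^{-1}(Y_1Y_1^T-Y_2Y_2^T).
\]
Here $Y_1$ and $Y_2$ are lower triangular Toeplitz matrices with first columns $(\hat u_p,\dots,\hat u_1)^T$ and $(\hat u_n,\dots,\hat u_{n-p+1})^T$. By (\ref{lin}) and (\ref{u}), their symbols are $O(\sqrt{p\log n}+\Lambda)$.

Split the first matrix according to (\ref{split}). The parts from $E^\circ$ and $E'$ have symbols $O(\sqrt p\,\del_n)$; for $E^\circ$, use (\ref{quad}) with $x=(1,2\cos\om,\dots,2\cos(p-1)\om,0)^T$. The remaining part has symbol $S(\cdot,\beta)-S(\cdot,\al)$. By the triangle inequality, $(\sqrt{S(\om,\beta)}-\sqrt{S(\om,\al)})^2$ is at most the spectrum of $u_t(\beta)-u_t(\al)$, which (B2) bounds by $C\del_n^{1/\mu}$. Consequently,
\[
\sup_\cA\|\Delta\|_*\le C(\log n)^2(\sqrt p\,\del_n+\del_n^{1/(2\mu)})=o(1/\log n)
\]
uniformly in $p$. By Proposition~\ref{p1}(b), the last sum in (\ref{d}) has $*$-norm at most $\frac12\max_k|d_k|_*$. Also $\|\hat\Gamma^{-1}\|_2\le2M$, so (\ref{e}) and (\ref{entry}) give $|e_\ell|\le C(\del_n+p\del_n^2)\le C\sqrt p\,\del_n$.

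{\it Step 3: the linear term.} Insert (\ref{split}) in $\sum_kG_{\ell k}\Pi E_k\phi_k$. By Proposition~\ref{p1}(b), the last two parts contribute at most $C\{\varpi(\del_n)+\sqrt p\,\del_n\}$ in $|\cdot|_1$. For the first part, put $z_\om:=(e^{-ij\om})_{j=1}^p$. The vectors $G_{\ell k}^Tz_\om$ and $\phi_k$ are nonrandom. Applying (\ref{quad}) to real and imaginary parts, for every cell endpoint $\beta$, we obtain
\[
\Big|\sum_kz_\om^TG_{\ell k}\Pi E^\circ(\beta(\al_k))\phi_k\Big|\le C\del_n\sqrt p\sum_k\|G_{\ell k}\|_2\le C\sqrt p\,\del_n.
\]
Now (\ref{d}) gives $\max_\ell|d_\ell|_*\le C\{\sqrt p\,\del_n+\varpi(\del_n)+\varpi(h)\}$. Parts (e) and (c) of Proposition~\ref{p1} yield (\ref{main}). Under (B3), use the corresponding form of that proposition and $\varpi(\del_n)\le M\del_n$. \qed

\bigskip
For $s>0$, let $\mathcal P_s$ be the class of processes that satisfy (B1)--(B3) with given $M$ and $\mu$ and with $r_m=M(1+m)^{-s}$. Put $\psi_n:=(n^{-1}\log n)^{s/(2s+1)}$.

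\begin{thm}\label{t4}
Let $p\asymp(n/\log n)^{1/(2s+1)}$ and $n^{1/4}\le L\le n$. Let $\lam$ and $\lam_\sig$ be chosen from $[0,Lp\log n/n]$ by any rule, for example GCV. Then
\[
\sup_{\mathcal P_s}\Pr\{\|\hat S-S\|_\infty>C\psi_n\}\to0.
\]
If $\mu\ge14$ and $M$ is sufficiently large, then for large $n$ every estimator $\check S$ satisfies
\[
\sup_{\mathcal P_s}\Pr\{\|\check S-S\|_\infty\ge c\psi_n\}\ge1/2.
\]
\end{thm}

\noindent{\it Proof}. With $\nu=s+1$, summation by parts gives $B_p\le Cp^{-s}$. As $h^2\le\sqrt p\,\del_n$, the upper bound follows from Theorem~\ref{t3}.

For the lower bound, put $m:=\lceil(n/\log n)^{1/(2s+1)}\rceil$ and $\ep:=\theta m^{-s}$, with $\theta>0$ small. For $1\le j\le m/3$, let $\{x_t\}$ be a centered Gaussian process with unit variance and autocovariances
\[
\varrho_j(\tau):=(\ep/m)\cos(2\pi j\tau/m)\,I(|\tau|\le m)\qquad(\tau\ne0).
\]
It exists because $\sum_{\tau\ne0}|\varrho_j(\tau)|\le2\ep\le1/2$. Given $\{x_t\}$, let the $y_t$ be independent with densities $1+(1-2y)\sin x_t$ on $(0,1)$. Then $y_t$ is uniform, and
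\[
R(\tau,\al)=\al^2(1-\al)^2e^{-1}\sinh\varrho_j(\tau)\qquad(\tau\ne0).
\]
This formula gives (B1), with the required $r_m$, and (B3). Proposition~\ref{p4} in Appendix II gives (B2).

By orthogonality, $\sum_{\tau\ne0}\varrho_{j'}(\tau)\cos(2\pi j\tau/m)=\ep I(j=j')$. Replacing $\sinh\varrho_j$ by $\varrho_j$ changes the spectrum by $O(\ep^3)$. Hence the spectra are at least $c\ep$ apart in $\|\cdot\|_\infty$.

Write the covariance matrix of $(x_1,\dots,x_n)$ as $I+X$, so that $\mathrm{tr}X=0$ and $\|X\|_2\le1/2$. By data processing, the Kullback-Leibler divergence of the law of $(y_1,\dots,y_n)$ from the i.i.d.\ uniform law is at most
\[
-\tfrac12\log\det(I+X)\le\tfrac12\mathrm{tr}X^2\le n\ep^2/m\le\theta^2\log n.
\]
By Fano's inequality, any rule for identifying $j$ has maximal error probability at least $1-(\theta^2\log n+\log2)/\log\lfloor m/3\rfloor$. This exceeds $1/2$ for small $\theta$ and large $n$. \qed

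\section{Comparison with the AR Estimator}

The spectra in the lower bound are polynomials in $\al$, so smoothness in $\al$ cannot improve the minimax rate. Smoothing nevertheless produces a gain of second order, as it does for the empirical distribution function (Reiss 1981). We measure the gain by
\[
\KL(\hat S):=\frac1{2\pi L}\sum_\ell\int_{-\pi}^\pi\Big(\frac S{\hat S}-\log\frac S{\hat S}-1\Big)(\om,\al_\ell)\,d\om .
\]
This is the divergence associated with the Whittle likelihood. The simulations of Li (2024) use its counterpart with $S$ and $\hat S$ interchanged. We need one more assumption.
\begin{enumerate}
\item[(B4)] $m_\tau\le Me^{-\tau/M}$. Each pair $(v_0,v_\tau)$, $\tau\ge1$, has a density that is at most $M$ on $(\cA')^2$. The triple $(v_{-1},v_0,v_1)$ has a density that is at least $1/M$ on $(\cA')^3$.
\end{enumerate}
Stationary Gaussian autoregressions satisfy (B1), (B3), and (B4); the first term of the Hermite expansion of $u_t(\al)$ bounds $S$ from below.

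\begin{thm}\label{t5}
Assume (B1), (B3), and (B4). Fix $p\ge1$, and let $L\le n$ and $0\le\lam_\sig\le\lam$.

(a) For each $\ep>0$, with probability tending to one,
\begin{equation}
\KL(\hat S)\le\KL(\tilde S)-ch/n\label{gain}
\end{equation}
simultaneously for all $\lam$ such that $\max(1/L,n^{-1/2+\ep})\le(\lam/L)^{1/4}\le cn^{-1/3}$.

(b) If $L\asymp n^\theta$ with $2/3<\theta<1$ and $\lam$ minimizes GCV over $[0,\infty)$, then $h=L^{-1/2}n^{o_P(1)}$, and (\ref{gain}) holds with probability tending to one.
\end{thm}

\noindent{\it Proof}. All bounds below are uniform on events whose probability tends to one. In the range of (a), $h^4=\lam/L$. Let $V(\lam)$ be the minimum of (\ref{crit}), and put $z:=\tilde a-a$.

{\it Step 1: reduction to $V$.} By (\ref{entry}), (\ref{l1}), and Proposition~\ref{p1} under (B3), all parameter errors of $\hat S$ and $\tilde S$ are $O(\del_n)$. The Yule-Walker polynomial has no zeros in the closed unit disk. By Rouch\'e's theorem, neither do the fitted polynomials. Hence $(2\pi)^{-1}\int\log\hat S=\log\hat\sig^2$. Also $(2\pi)^{-1}\int S/\hat S=(\sig^2+d^T\Gamma d)/\hat\sig^2$. With $w:=1/\sig^2$, it follows that
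\begin{equation}
\KL(\hat S)=\KL(S_p)+\langle d,wd\rangle+\frac1{2L}\sum_\ell w_\ell^2(\hat\sig_\ell^2-\sig_\ell^2)^2+O(\del_n^3).\label{exp}
\end{equation}
The same expansion holds for $\tilde S$, and $\del_n^3=o(h/n)$.

The first-order condition for (\ref{crit}), in the direction $wd$, gives
\[
\langle z,wz\rangle-\langle d,wd\rangle=\langle\tilde a-\hat a,w(\tilde a-\hat a)\rangle
+2h^4\int\ddot{\hat a}^T(w\ddot{\hat a}-w\ddot a+2\dot w\dot d+\ddot wd).
\]
In $L^2(\cA)$ we have $\|\dot d\|\le\eta\|\ddot d\|+C_\eta\|d\|$ for every $\eta>0$. So the integral is at least $c\|\ddot{\hat a}\|^2-C$, and the right side is at least $cV(\lam)-Ch^4$. By the same argument, smoothing increases the variance term in (\ref{exp}) by at most $C\lam_\sig/L\le Ch^4$. Since $h^3n$ is at most a small constant, (a) will follow from
\begin{equation}
V(\lam)\ge ch/n-Ch^4.\label{V}
\end{equation}

{\it Step 2: linearization.} Let $H_\tau(\al)=R(\tau,\al)+\al^2$ be the distribution function of $\max(v_t,v_{t-\tau})$, and let $\hat H_\tau$ be its empirical version over $1\le t\le n$. Put $U_\tau:=\hat H_\tau-H_\tau$. Apply Proposition~\ref{p3} on a grid of mesh $1/n$ and use monotonicity. For each $\eta>0$ and all $\tau\le p$, this gives
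\begin{equation}
|U_\tau(\al)-U_\tau(\beta)|\le n^\eta\sqrt{x/n}\quad\text{if }|\al-\beta|\le x\text{ and }x\ge n^{-1/2}.\label{osc}
\end{equation}
There are no ties, so $\hat H_0(\hat\beta)=\al+O(1/n)$. Hence $E_{jk}=\hat H_{|j-k|}(\hat\beta)-H_{|j-k|}(\al)+O(1/n)$, and in particular $E_{jj}=O(1/n)$. Taylor's formula and (\ref{osc}), with $x=C\del_n$ and $\eta<\ep/2$, give
\begin{equation}
E_{0\tau}(\al)=U_\tau(\al)-\dot H_\tau(\al)U_0(\al)+o(\sqrt{h/n}).\label{bah}
\end{equation}
Moreover,
\begin{equation}
z=\hat\Gamma^{-1}\Pi E\phi=\Psi(\al)(E_{01},\dots,E_{0p})^T+O(\del_n^2),\label{z}
\end{equation}
where $\Psi x:=\Gamma^{-1}\Pi T_x\phi$ and $T_x$ is the symmetric Toeplitz matrix with first row $(0,x^T)$.

If $\Psi x=0$, then for small $t$ the positive-definite matrix $\Sigma+tT_x$ has the same diagonal and the same Yule-Walker coefficients as $\Sigma$. These determine the autocovariances up to lag $p$, so $x=0$. Thus $\Psi$ is invertible, and both $\Psi$ and $\Psi^{-1}$ are Lipschitz on $\cA$.

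{\it Step 3: roughness of the AR estimates.} Let $k$ be the power of two with $k\le Lh<2k$. For $\ell\le L-2k$, put
\[
\nabla_\ell f:=\theta_\ell f_\ell-f_{\ell+k}+(1-\theta_\ell)f_{\ell+2k},
\]
with $\theta_\ell\in[c,1-c]$ chosen so that $\nabla_\ell$ annihilates affine functions. On $J_\ell:=(\al_\ell,\al_{\ell+2k}]$ we have $|\nabla_\ell f|_2^2\le Ch^3\int_{J_\ell}|\ddot f|_2^2$. Write $z=(\tilde a-\hat a)+\hat a-a$ and use (\ref{z}). This gives
\begin{equation}
L^{-1}\sum_\ell(\nabla_\ell E_{01})^2\le C\{V(\lam)+h^4\}+o(h/n).\label{rough}
\end{equation}

Let $\chi_\ell(x)$ be the result of applying $\nabla_\ell$ to $\al\mapsto I(x\le\al)$. It vanishes off $J_\ell$, and $c\le|\chi_\ell|\le1$ on $J_\ell$. Put $N_t:=I(v_{t-1}<v_t)+I(v_{t+1}<v_t)$, so that
\[
\sum_t\chi_\ell(\max(v_t,v_{t-1}))=\sum_t\chi_\ell(v_t)N_t+O(1).
\]
By (\ref{bah}), $\nabla_\ell E_{01}=X_\ell+o(\sqrt{h/n})$, where
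\[
X_\ell:=n^{-1}\sum_t(\zeta_{\ell t}-\E\zeta_{\ell t}),\qquad\zeta_{\ell t}:=\chi_\ell(v_t)\{N_t-\dot H_1(\al_\ell)\}.
\]

By (B4), the events $\{v_0\in J_\ell,N_0=0\}$ and $\{v_0\in J_\ell,N_0=2\}$ each have probability at least $ch$. Hence $\mathrm{Var}\,\zeta_{\ell0}\asymp h$. Also $|\mathrm{Cov}(\zeta_{\ell0},\zeta_{\ell't})|\le C\min(h^2,e^{-c|t|})$ if $t\ne0$ or $|\ell-\ell'|\ge2k$. So $\E X_\ell^2\asymp h/n$, and $\mathrm{Cov}(X_\ell,X_{\ell'})=O(n^{-1}h^2\log n)$ for $|\ell-\ell'|\ge2k$. The joint fourth cumulants of the $X_\ell$ are $O(n^{-3})$, by the gap argument in the proof of Proposition~\ref{p3}(a). Therefore
\[
\mathrm{Var}\Big(L^{-1}\sum_\ell X_\ell^2\Big)\le C(h/n)^2(h+h^2\log^2n+n^{-2\ep}).
\]
Chebyshev's inequality and a union bound over the $O(\log n)$ values of $k$ give $L^{-1}\sum X_\ell^2\ge ch/n$. With (\ref{rough}), this proves (\ref{V}) and hence (a).

{\it Step 4: the GCV choice.} Fix a small $\eta>0$. By (\ref{osc})--(\ref{z}), $z$ oscillates by at most $n^{\eta/3}\sqrt{h/n}$ over distances $Ch$. In (\ref{crit}), take $f$ to be $a$ plus the natural spline that interpolates $z$ on an equally spaced grid of mesh $\asymp h$. The interpolation facts in Appendix I, together with (\ref{V}), show that in the range of (a)
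\begin{equation}
ch/n\le V(\lam)\le n^\eta h/n.\label{VV}
\end{equation}

Next, $\df(\lam)\asymp1/h(\lam)$ for $\lam\le L$. The upper bound is Proposition~\ref{p1}(a). For the lower bound, let $x$ be a unit vector, and let $f$ be $x$ times a smooth bump of height 1 and width $h$ centered at $\al_\ell$. The Cauchy-Schwarz inequality gives
\[
x^T[(\hat W+\lam K)^{-1}]_{\ell\ell}\,x\ge1/\{f^T(\hat W+\lam K)f\}\ge c/(Lh).
\]

Put $h_0:=L^{-1/2}$, and choose $\ep$ and $\eta$ so small that $[n^{-3\eta}h_0,n^{3\eta}h_0]$ lies in the range of (a). The excess of GCV over $L^{-1}\sum\tilde\sig_\ell^2$ is of exact order $D(\lam)+\df(\lam)/(Ln)$. At $h=h_0$ it is at most $Cn^\eta h_0/n$. For $h\le n^{-3\eta}h_0$ it is at least $cn^{3\eta}h_0/n$.

Finally, let $\lam'$ and $\lam''$ correspond to $h=n^{2\eta}h_0$ and $h=n^{3\eta}h_0$. Using the solution for $\lam''$ as a competitor at $\lam'$ gives $V(\lam')\le D(\lam'')+n^{-4\eta}V(\lam'')$. By (\ref{VV}), $D(\lam'')\ge cn^{2\eta}h_0/n$. As $D$ is nondecreasing, this bound holds for all $\lam\ge\lam''$. The minimizer of GCV therefore has $n^{-3\eta}h_0\le h\le n^{3\eta}h_0$, which proves (b). \qed

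\section{Concluding Remarks}

The SAR estimator recovers the quantile-crossing spectrum itself, does so at the best possible uniform rate, and improves on the AR estimator at second order. These results are for nearly equally spaced levels in a compact subinterval of $(0,1)$, with a knot at each level.

Several questions remain open. Theorem~\ref{t2} requires $\lam_\sig/L\to0$, so it covers the choice $\lam_\sig=\lam$ of Li (2024) after a cap such as $\lam_\sig=\min(\lam,\sqrt L)$. The order in Theorem~\ref{t4} depends on $s$, and we do not claim that AIC attains this rate. Theorem~\ref{t5} is proved for fixed order only.

\section*{Appendix I: On the Spline Smoother}
\setcounter{equation}{0}
\renewcommand{\theequation}{I.\arabic{equation}}

Put $x_\ell:=L\al_\ell$ and $g_\ell:=x_{\ell+1}-x_\ell$. Define the slopes $f'_\ell:=(f_{\ell+1}-f_\ell)/g_\ell$, and put $(Qf)_\ell:=f'_\ell-f'_{\ell-1}$ for $1<\ell<L$. Let $T$ be symmetric and tridiagonal with $T_{\ell\ell}=(g_{\ell-1}+g_\ell)/3$ and $T_{\ell,\ell+1}=g_\ell/6$. In the variable $x=L\al$, the natural spline through the $f_\ell$ has second derivatives $T^{-1}Qf$ at the interior knots, and $K=L^3Q^TT^{-1}Q$ (Green and Silverman 1994, Theorem 2.1).

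The matrix $T$ is uniformly diagonally dominant. So, in any norm on $\mathbb R^p$, these second derivatives are at most $C\max_\ell|(Qf)_\ell|$. The same bound then holds for the distance from the spline to the piecewise linear interpolant. Consequently, for any function $f^0$,
\begin{equation}
\sup_\cA|f-f^0|\le C\max_\ell|f_\ell-f^0_\ell|+C\sup_{|\al-\beta|\le1/L}|f^0(\al)-f^0(\beta)|.\label{int}
\end{equation}
The last term can be replaced by $CL^{-2}\sup|\ddot f^0|$.

\bigskip\noindent{\it Proof of Proposition~\ref{p1}}.
(a) We use the exponential weights of Combes and Thomas (1973). Put $\mathcal E(f):=|f|_2^2+\lam L^3|Qf|_2^2$. Since $b^4=\max(\lam L^3,1)$ and $\|Q\|_2\le C$, we have $b^4|Qf|_2^2\le C\mathcal E(f)$.

Split the grid into runs of between $b/2$ and $4b$ gaps. On a run, $f$ differs from an affine function by at most $Cb^{3/2}|Qf|_2$, and the slopes differ by at most $Cb^{1/2}|Qf|_2$, with norms taken over the run. An affine function $l$ satisfies $\max|l_\ell|_2+b|l'_\ell|_2\le Cb^{-1/2}|l|_2$ there. So on each run
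\[
\max|f_\ell|_2+b\max|f'_\ell|_2\le C(b^{-1/2}|f|_2+b^{3/2}|Qf|_2).
\]
Squaring and summing over runs gives
\begin{equation}
b\max_\ell|f_\ell|_2^2+b^2|f'|_2^2\le C\mathcal E(f).\label{sob}
\end{equation}

For $|\eta|\le1$, let $\Theta:=\mathrm{diag}(e^{\eta x_\ell/b})$ and $Q_\eta:=\Theta Q\Theta^{-1}$. With $\chi_k:=e^{-\eta(x_k-x_\ell)/b}$,
\[
(Q_\eta f)_\ell=\chi_{\ell+1}f'_\ell-\chi_{\ell-1}f'_{\ell-1}+(Q\chi)_\ell f_\ell.
\]
By (\ref{sob}), it follows that
\[
|(Q_\eta-Q)f|_2\le C|\eta|(b^{-1}|f'|_2+b^{-2}|f|_2)\le C|\eta|b^{-2}\mathcal E(f)^{1/2}.
\]
Also $\|\Theta T\Theta^{-1}-T\|_2\le C|\eta|$ and $\Theta K\Theta^{-1}=L^3Q_{-\eta}^T(\Theta T\Theta^{-1})^{-1}Q_\eta$. Hence there is a constant $\eta_0>0$ such that
\[
f^T\Theta(W'+\lam K)\Theta^{-1}f\ge c\,\mathcal E(f)\qquad(|\eta|\le\eta_0).
\]
Let $f$ be the image under $\Theta(W'+\lam K)^{-1}\Theta^{-1}$ of a unit vector supported on block $k$. Then $c\,\mathcal E(f)\le|f_k|_2$, so (\ref{sob}) gives $\max_\ell|f_\ell|_2\le C/b$. Taking $\eta=\pm\eta_0$ proves (a).

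(b) The first bound adapts Newman's (1975) proof of Wiener's lemma. The norm $[\![X]\!]:=\max_\ell\sum_k|X_{\ell k}|(1+|\ell-k|/b)^2$ on $L\times L$ matrices is submultiplicative, and $[\![\kappa]\!]\le C_1$. Fix $m$ with $r_m\le1/\max(2M,2C_1)$. Let $Z_\tau$ be the $p\times p$ matrix with entries $I(i-j=\tau)$, and write
\[
\Gamma_\ell=W'_\ell+\sum_{|\tau|\ge m}R(\tau,\al_\ell)Z_\tau,\qquad G':=(W'+\lam K)^{-1}.
\]
Part (a) applies to $G'$. Expand $G$ in a Neumann series around $G'$. The $j$th term of $G_{\ell k}$ is a sum of products
\[
P=G'_{\ell\ell_1}Z_{\tau_1}G'_{\ell_1\ell_2}\cdots Z_{\tau_j}G'_{\ell_jk}.
\]
For each path $\ell_1,\dots,\ell_j$, their coefficients have absolute sum at most $r_m^j$.

Let $\Omega:=\mathrm{diag}(1,\dots,p)$ and $[X,Y]:=XY-YX$. Then $[\Omega,Z_\tau]=\tau Z_\tau$. As $K$ acts only on the level index, $[\Omega,G']=-G'[\Omega,W']G'$, and so $\|[\Omega,G'_{\ell k}]\|_2\le mM(\kappa^2)_{\ell k}$.

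For every integer $i$, the Cauchy-Schwarz inequality gives $|x|_1\le|x|_2+2|(\Omega-i)x|_2$. Applying this to the columns of $P$, with $\tau:=\sum\tau_i$, yields
\[
\|P\|_1\le\|P\|_2+2\|[\Omega,P]-\tau P\|_2.
\]
The matrix $[\Omega,P]-\tau P$ is the sum of the $j+1$ products in which one block of $G'$ is replaced by its commutator with $\Omega$. Therefore $\|G_{\ell k}\|_1\le\bar\kappa_{\ell k}$, where
\[
\bar\kappa:=\sum_{j\ge0}r_m^j\{\kappa^{j+1}+2(j+1)mM\kappa^{j+2}\}.
\]
This matrix is symmetric and $[\![\bar\kappa]\!]\le C$, which is the first bound. For $\lam=0$ the argument works at any level. It gives $\sup_\cA\|\Gamma^{-1}\|_1\le C$, a uniform form of the inequality of Baxter (1962).

For the second bound we use the displacement representation of Kailath et al.\ (1979). With $Z:=Z_1$, every $p\times p$ matrix satisfies
\[
X=\sum_{j\ge0}Z^j\{X(I-ZZ^T)-[Z,X]Z^T\}(Z^T)^j.
\]
Here $X(I-ZZ^T)$ retains only the first column of $X$. A single unit entry inside the braces generates a matrix that keeps consecutive coordinates and shifts them. Such a matrix has $*$-norm at most $C\log(2p)$. Hence
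\[
\|X\|_*\le C\log(2p)\Big(\|X\|_1+\sum_{i,j}|[Z,X]_{ij}|\Big).
\]
Since $\Gamma$ is Toeplitz, $[Z,\Gamma]$ is supported on the first row and last column, and its entries have absolute sum at most $2M$. Now $[Z,G_{\ell k}]=-\sum_{\ell'}G_{\ell\ell'}[Z,\Gamma_{\ell'}]G_{k\ell'}^T$. So its entries have absolute sum at most $2M(\bar\kappa^2)_{\ell k}$. Summing over $k$ proves (b).

(c) The bound on $\Gamma^{-1}$ gives $|\phi|_1\le C$, and $\sig^2\ge|\phi|_2^2/M\ge1/M$. By the Yule-Walker equations, $S\Phi=\sig^2+P_-+P_+$, where $P_-$ contains only terms $e^{-ij\om}$ with $j<0$, and $P_+$ only terms with $j>p$. After multiplication by $\bar\Phi$, the constant term is $\sig^2$, and the terms with $j>0$ sum to $P_+\bar\Phi$. The product is real, so
\begin{equation}
S|\Phi|^2=\sig^2+2\,\mathrm{Re}(P_+\bar\Phi).\label{id}
\end{equation}
As $S$, $\Phi$, and $P_+$ are bounded, this gives $\sig^2\le C|\Phi|$. Hence $|\Phi|\ge c$ and $|S-S_p|\le C|P_+|$.

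Put $w(j):=\min(|j|/p,1)^\nu$. For each $\eta>0$ we have $|w(j)-w(k)|\le\eta w(k)+C_\eta w(j-k)$. Regarding $w$ as a diagonal matrix, $\Gamma wa=w\gamma-[w,\Gamma]a$. It follows that $|wa|_1\le C\eta|wa|_1+C_\eta B_p$, and so $|wa|_1\le CB_p$. For $j>p$ we have $1\le C\{w(k)+w(j-k)\}$. Therefore
\[
|P_+|\le\sum_{j>p}\sum_k|R(j-k,\al)||\phi_k|\le CB_p.
\]

(d) From $\Gamma a=\gamma$, $\sig^2=R(0,\al)-\gamma^Ta$, and $\|\Gamma^{-1}\|_1\le C$, both $a$ (in $|\cdot|_1$) and $\sig^2$ have modulus of continuity at most $C\varpi$. Under (B3), differentiating the same equations bounds their first two derivatives. Since $K$ annihilates affine functions,
\[
s_\ell=\sum_kG_{\ell k}\Gamma_k(a_k-a_\ell),\qquad|a_k-a_\ell|_1\le C(1+|k-\ell|/b)\,\varpi(h(\lam)).
\]
Now apply (b). Under (B3), subtract the tangent line at $\al_\ell$ instead. The remainder is at most $Ch(\lam)^2(|k-\ell|/b)^2$.

(e) At the knots, $\hat\sig^2=(I+\lam_\sig K)^{-1}\tilde\sig^2$. The scalar case of (a) and the argument for (d) give $|\hat\sig_\ell^2-\sig_\ell^2|\le C\eta$. Inequality (\ref{int}) extends this bound, and the bound on $|d_\ell|_*$, to all of $\cA$. The bound for $\hat S$ then follows from $|\Phi|\ge c$.

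Finally, let $p$ be fixed and $\Sigma$ positive-definite. Its eigenvalues are bounded away from zero by compactness, and it is Lipschitz in $\al$. Part (a) did not use (B1), and (b) follows from (a) by equivalence of norms. Identity (\ref{id}) remains valid when the series for $S$ is truncated at lag $p$, so $|\Phi|\ge c$. Parts (d) and (e) follow as before. \qed

\section*{Appendix II: On Sample Moments and Assumption (B2)}
\setcounter{equation}{0}
\renewcommand{\theequation}{II.\arabic{equation}}

\noindent{\it Proof of Proposition~\ref{p2}}.
Let $\hat\beta$ and $U_\tau=\hat H_\tau-H_\tau$ be as in the proofs of Theorems~\ref{t3} and \ref{t5}, and put $\varepsilon_\tau:=\sup|U_\tau|$. Then $|\hat\beta-\al|\le\varepsilon_0$, and $H_\tau$ is Lipschitz with constant 2. Expanding the products in $\hat\Sigma$ gives
\[
|E_{jk}(\al)|\le C(\varepsilon_{|j-k|}+\varepsilon_0+p/n).
\]
The first assertion follows from the Glivenko-Cantelli theorem for ergodic sequences. For the second, it suffices to show that $\E\varepsilon_\tau\le Cn^{-1/2}\log^2n$ uniformly in $\tau$.

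Let $|f|,|g|\le1$. The lag-$k$ autocovariance of $f(v_t)g(v_{t-\tau})$ is at most $4m_{k-\tau}$ in absolute value for $k\ge\tau$. For $0<k<\tau$, the four time points have gaps $k$, $\tau-k$, and $k$. Factorizing across these gaps gives the bound $16m_k+4m_{\tau-k}$. Thus the sample mean of $f(v_t)g(v_{t-\tau})$ has variance at most $C/n$.

We now use a bivariate form of the random-sign argument of Rio (2017, Chapter 7). Let $U(J,J')$ be the centered sample mean of $I(v_t\in J,v_{t-\tau}\in J')$. Fix two generations of dyadic intervals, and let $f$ and $g$ take independent random signs on them. Averaging the variance bound over the signs gives $\E\sum_{J,J'}U(J,J')^2\le C/n$.

At a cost of $2/n$, we may restrict $\beta$ in $\sup_\beta|U_\tau(\beta)|$ to multiples of $2^{-\lceil\log_2n\rceil}$. The square $(0,\beta]^2$ is then a disjoint union of at most one rectangle for each of $O(\log^2n)$ pairs of generations. The claim follows. \qed

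\bigskip\noindent{\it Proof of Proposition~\ref{p3}}.
(a) Let $g$ be the largest gap between the ordered time points. The cumulant vanishes if the variables on the two sides of a positive gap are made independent. The moment formula for cumulants therefore bounds it by $k^k\min(|J|,m_g)$. At most $k!(g+1)^{k-1}$ tuples have largest gap $g$. Hence the sum in (B2) is at most
\[
k^kk!\,|J|^{1-\eta}\sum_g(g+1)^{k-1}m_g^\eta\le(k!)^\mu|J|^{1-\eta}
\]
for large $\mu$. The process $\max(v_t,v_{t-\tau})$ mixes at the same type of rate and falls in $J$ with probability at most $2|J|$, so the same argument applies.

(b) We use the Bentkus-Rudzkis inequality (Saulis and Statulevi\v cius 1991, Lemma 2.4) in the following form. If $\E X=0$, $g\ge1$, and $|\cum_r(X)|\le(r!)^g\varsigma^2B^{r-2}$ for all $r\ge2$, then
\begin{equation}
\Pr\{|X|>C_g(\varsigma\sqrt z+Bz^g)\}\le2e^{-z}\qquad(z>0).\label{BR}
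\end{equation}
With $\varsigma^2=|T||J|^{1/\mu}$, $B=1$, and $z\asymp\log n$, this gives (\ref{lin}). The variant with $|J|^{1-\eta}$ is obtained in the same way.

For (\ref{quad}), by linearity and a union bound we may take $x'$ to be a coordinate vector. Then $X:=Nx^TE^\circ(\beta)x'$ is the centered version of $\sum_{t\in T}\sum_{t'}w(t-t')u_tu_{t'}$, where $|T|=N$ and $w$ is a shift of $x$.

Expand $\cum_r(X)$ by the product formula (Brillinger 1981, Theorem 2.3.2). Each term corresponds to a partition of the $2r$ factors. Its blocks are the vertices of a connected multigraph whose edges are the $r$ pairs $(t,t')$. Every vertex has degree at least 2, because $\E u_t=0$.

Fix the time differences within each block. By (B2), the absolute cumulants summed over these differences contribute at most $((2r)!)^\mu$. Choose a spanning tree. As the remaining summation variables, use one index $t\in T$ and the arguments of $w$ on the tree edges. There are two cases.
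\begin{itemize}
\item Some edge outside the tree is not a loop. Pair it with a tree edge on its cycle, and sum first over the argument of that tree edge. By the Cauchy-Schwarz inequality, the pair contributes at most $|x|_2^2$.
\item All edges outside the tree are loops. The degree condition and $r\ge2$ then force at least two loops, which together contribute at most $|x|_2^2$.
\end{itemize}
In both cases every other edge contributes at most $|x|_1$. There are at most $(2r)!\le(r!)^6$ partitions, so
\[
|\cum_r(X)|\le(r!)^{6\mu+6}N|x|_2^2|x|_1^{r-2}.
\]
Since $|x|_1\Lambda\le\sqrt{2n}\,|x|_2$, inequality (\ref{BR}) gives (\ref{quad}). \qed

\begin{pro}\label{p4}
The processes in the proof of Theorem~\ref{t4} satisfy (B2) with $\mu=14$.
\end{pro}

\noindent{\it Proof}. We need the forest formula (Brydges and Kennedy 1987; Abdesselam and Rivasseau 1995). For a smooth function $\varphi$ of $w=(w_{ij})_{1\le i<j\le q}$, it states that
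\[
\varphi(1,\dots,1)=\sum_{\mathcal T}\int_{[0,1]^{\mathcal T}}\Big(\prod_{\{i,j\}\in\mathcal T}\frac\partial{\partial w_{ij}}\Big)\varphi(w^{\mathcal T}(t))\,dt.
\]
The sum is over forests on $\{1,\dots,q\}$. The entry $w^{\mathcal T}_{ij}(t)$ is the minimum of $t$ along the path from $i$ to $j$, or 0 if there is no path. With unit diagonal, $w^{\mathcal T}(t)$ is positive-semidefinite.

Take $\varphi(w)=\E\prod f_i(X_i)$, where the $f_i$ are trigonometric polynomials and the covariances of the centered Gaussian vector $X$ are multiplied by $w_{ij}$. The derivative in $w_{ij}$ differentiates $f_i$ and $f_j$ and produces the factor $\mathrm{Cov}(X_i,X_j)$. Each term factorizes over the trees of $\mathcal T$, so the cumulant is the sum over spanning trees. Hence
\begin{equation}
|\cum\{f_1(X_1),\dots,f_q(X_q)\}|\le\sum_{\text{trees }\mathcal T}\ \prod_{\{i,j\}\in\mathcal T}|\mathrm{Cov}(X_i,X_j)|\prod_i\sup|f_i^{(\deg i)}|.\label{tree}
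\end{equation}

Given $\{x_t\}$, the indicators $I(y_t\in J)$ are independent. Their success probabilities are affine in $\sin x_t$ and at most $2|J|$. The conditional cumulant of order $i$ is thus a trigonometric polynomial in $x_t$ of degree at most $i$, bounded by $2i^i|J|$. By Bernstein's inequality, its $l$th derivative is at most $2i^{i+l}|J|$.

By the law of total cumulance (Brillinger 1969), a joint cumulant of order $k$ is a sum, over at most $k^k$ partitions, of joint cumulants of these polynomials. Only partitions with a common time index in each block contribute. Apply (\ref{tree}). There are at most $k^k$ trees. Summing over the time indices gives at most $2^k$, because $\sum_\tau|\varrho_j(\tau)|\le2$. The derivatives give at most $2^kk^{3k}|J|$. The total is at most $(4k^5)^k|J|\le(k!)^{14}|J|$. \qed

\section*{References}
{\footnotesize
\begin{description}
\item Abdesselam, A., and Rivasseau, V. (1995). Trees, forests and jungles: A botanical garden for cluster expansions. In {\it Constructive Physics}, Lecture Notes in Physics, 446, 7--36.
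\item An, H.-Z., Chen, Z.-G., and Hannan, E. (1982). Autocorrelation, autoregression and autoregressive approximation. {\it Annals of Statistics}, 10, 926--936.
\item Baxter, G. (1962). An asymptotic result for the finite predictor. {\it Mathematica Scandinavica}, 10, 137--144.
\item Bentkus, R., and Rudzkis, R. (1982). On the distributions of some statistical estimates of spectral density. {\it Teoriya Veroyatnostei i ee Primeneniya}, 27, 739--756.
\item Berk, K. (1974). Consistent autoregressive spectral estimates. {\it Annals of Statistics}, 2, 489--502.
\item Brillinger, D. (1969). The calculation of cumulants via conditioning. {\it Annals of the Institute of Statistical Mathematics}, 21, 215--218.
\item Brillinger, D. (1981). {\it Time Series: Data Analysis and Theory}. San Francisco: Holden-Day.
\item Brydges, D., and Kennedy, T. (1987). Mayer expansions and the Hamilton-Jacobi equation. {\it Journal of Statistical Physics}, 48, 19--49.
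\item Combes, J., and Thomas, L. (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators. {\it Communications in Mathematical Physics}, 34, 251--270.
\item Dette, H., Hallin, M., Kley, T., and Volgushev, S. (2015). Of copulas, quantiles, ranks and spectra: An $L_1$-approach to spectral analysis. {\it Bernoulli}, 21, 781--831.
\item Eggermont, P., and LaRiccia, V. (2006). Uniform error bounds for smoothing splines. arXiv:math/0612776.
\item Goto, Y., Kley, T., Van Hecke, R., Volgushev, S., Dette, H., and Hallin, M. (2022). The integrated copula spectrum. {\it Annals of Statistics}, 50, 3563--3591.
\item Green, P., and Silverman, B. (1994). {\it Nonparametric Regression and Generalized Linear Models}. London: Chapman \& Hall.
\item Hagemann, A. (2013). Robust spectral analysis. arXiv:1111.1965.
\item Kailath, T., Kung, S.-Y., and Morf, M. (1979). Displacement ranks of matrices and linear equations. {\it Journal of Mathematical Analysis and Applications}, 68, 395--407.
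\item Kley, T., Volgushev, S., Dette, H., and Hallin, M. (2016). Quantile spectral processes: Asymptotic analysis and inference. {\it Bernoulli}, 22, 1770--1807.
\item Li, T.-H. (2024). Quantile-crossing spectrum and spline autoregression estimation. arXiv:2412.02513 (version dated September 2025).
\item Li, T.-H. (2025). Spline autoregression method for estimation of quantile spectrum. {\it Journal of Computational and Graphical Statistics}, DOI: 10.1080/10618600.2025.2549452.
\item Newman, D. (1975). A simple proof of Wiener's $1/f$ theorem. {\it Proceedings of the American Mathematical Society}, 48, 264--265.
\item Nychka, D. (1995). Splines as local smoothers. {\it Annals of Statistics}, 23, 1175--1197.
\item Reiss, R.-D. (1981). Nonparametric estimation of smooth distribution functions. {\it Scandinavian Journal of Statistics}, 8, 116--119.
\item Rio, E. (2017). {\it Asymptotic Theory of Weakly Dependent Random Processes}. Berlin: Springer.
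\item Saulis, L., and Statulevi\v cius, V. (1991). {\it Limit Theorems for Large Deviations}. Dordrecht: Kluwer.
\item Wang, J., and Politis, D. (2021). Consistent autoregressive spectral estimates: Nonlinear time series and large autocovariance matrices. {\it Journal of Time Series Analysis}, 42, 580--596.
\item Wu, W. B., and Zaffaroni, P. (2018). Asymptotic theory for spectral density estimates of general multivariate time series. {\it Econometric Theory}, 34, 1--22.
\end{description}
}
\end{document}
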